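# The Optimal Approximation Bound for Radar Phase Code Design With a Similarity Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the design of a radar phase code that maximizes the signal-to-noise ratio in colored Gaussian disturbance while staying within $l_\infty$ distance $\epsilon$ of a reference code. The algorithms of De Maio, De Nicola, Huang, Luo and Zhang have approximation bounds that vanish as the admissible range of phases shrinks. We determine the best possible bound $\rho$ for every fixed $\epsilon\in(0,2]$, both for the continuous alphabet and for every $M$-ary alphabet ($M\ge3$) that leaves more than one admissible phase. A Semidefinite Program (SDP) relaxation followed by a noncircular randomization attains $\rho$ up to an arbitrarily small loss, and exceeding $\rho$ by any constant is NP-hard.

The number $\rho$ is given by a variational formula that can be evaluated to any accuracy by linear programming. We obtain it in closed form whenever the admissible phases span at least $240^\circ$. For the continuous alphabet, a second closed form holds on an adjacent interval of smaller spans, whose length we do not estimate. Elsewhere we give explicit upper and lower bounds. They show that, for the continuous alphabet, $\rho=2/\pi-\Theta(\epsilon^2)$ as $\epsilon\to0$, and that $\rho$ is not monotone in $\epsilon$.

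**Index Terms**

Radar Code Design, Similarity Constraint, Semidefinite Relaxation, Noncircular Randomization, Hardness of Approximation.

## I. INTRODUCTION

Radar transmitters that operate in saturation can modulate only the phase of their pulses. Adapting the phases to the disturbance improves detection but may spoil the ambiguity function, so the code is usually kept close to a reference sequence. The resulting problem is to maximize a positive semidefinite Hermitian form over vectors whose entries lie on an arc of the unit circle.

Without the similarity constraint, the problem is well understood. SDP relaxation gives the bound $2/\pi$ for real binary codes [2], $\pi/4$ for continuous phases, and $M^2\sin^2(\pi/M)/(4\pi)$ for $M\ge3$ phases [3], [4]. In [5], building on [6], the constants $2/\pi$ and $\pi/4$ are shown to be optimal unless P = NP.

The constrained problem is treated in [1]. If each phase may move by at most $a$, Theorem 4.1 of that paper gives the bound

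$$R_c=\frac{\pi\sin^2a}{4(\pi-a)^2},$$

which is of order $a^2$ for small $a$. Its Theorem 5.1 gives a similar bound $R_d$ for finite alphabets. Relaxations that take account of phase constraints are developed in [7], [8]. In [9], the loss caused by a restricted alphabet in a rank-one problem is expressed through the perimeter of the alphabet's convex hull. We know of no published improvement of $R_c$ or $R_d$.

A different line of work seeks algorithms that are optimal for a whole class of problems. Under the Unique Games Conjecture, this is achieved for constraint satisfaction in [10], for Grothendieck's problem in [11], and for kernel clustering with real centered matrices in [12]. A proof of the conjecture has recently been announced [13]; we do not use it. Our programme is closest to that of [12], where the hard instances are also adapted to the geometry of the alphabet. Here, however, the matrix is complex and need not be centered. The mean of the relaxed solution and the noncircularity of the randomization then both matter.

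In this paper we find the optimal bound $\rho$ for each similarity level and each alphabet. One algorithm, with three complex tuning parameters, attains $\rho$ up to an arbitrarily small loss (Theorem 4.1), and a larger constant is NP-hard to achieve (Theorem 4.2). We then evaluate $\rho$ (Theorem 5.1). For the continuous alphabet,

$$\rho=\frac{(a+\sin a)^2}{4\pi}\quad\text{if and only if}\quad \epsilon\ge\sqrt3 .$$

This expression is also the best bound that can be certified by the relaxation of [1] (Proposition 5.2). That relaxation is therefore optimal exactly when $\epsilon\ge\sqrt3$. Just below $\sqrt3$ we obtain another closed form. For smaller $\epsilon$ we do not have one, but we prove $\rho\ge(2/\pi)(1-\epsilon^2/4)$.

The paper is organized as follows. Section II states the design problem, and Section III defines $\rho$. Section IV presents the algorithm and proves its optimality. Section V evaluates $\rho$, Section VI compares the bounds numerically, and Section VII concludes. Two technical proofs are given in the appendices.

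## II. SYSTEM MODEL AND DESIGN PROBLEM

We use the model of [1]. The $N$ received samples form the vector $\alpha\,\boldsymbol c\odot\boldsymbol p+\boldsymbol w$. Here $\boldsymbol c$ is the code, $\boldsymbol p$ is the temporal steering vector, and $\boldsymbol w$ is circular Gaussian with covariance $\boldsymbol M\succ0$. The detection probability increases with $\boldsymbol c^\dagger\boldsymbol R\boldsymbol c$, where $\boldsymbol R=\boldsymbol M^{-1}\odot(\boldsymbol p\boldsymbol p^\dagger)^*\succeq0$.

The code has unimodular entries and satisfies $\|\boldsymbol c-\boldsymbol c_0\|_\infty\le\epsilon$. In the finite case, the entries of $\boldsymbol c$ and $\boldsymbol c_0$ are $M$-th roots of unity, with $M\ge3$. After conjugating $\boldsymbol R$ by $\operatorname{diag}(\boldsymbol c_0)$, we may assume that $\boldsymbol c_0$ is the all-ones vector. The problem becomes

$$\mathrm{OPT}=\max\{\boldsymbol c^\dagger\boldsymbol R\boldsymbol c:\ \boldsymbol c\in\mathcal A^N\},\tag{1}$$

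where $\mathcal A$ is one of the following sets and $P$ is the perimeter of its convex hull.

- *Continuous alphabet:* $\mathcal A=\{e^{j\psi}:|\psi|\le a\}$, with $a=2\arcsin(\epsilon/2)$ and $P=2a+2\sin a$.
- *Finite alphabet:* $\mathcal A=\{e^{j2\pi l/M}:|l|\le J\}$, with $J=\lfloor(M/\pi)\arcsin(\epsilon/2)\rfloor$, $a=2\pi J/M$ and $P=4J\sin(\pi/M)+2\sin a$.

We assume $a>0$, since otherwise only $\boldsymbol c_0$ is feasible. The set $\mathcal A$ is fixed, and $\boldsymbol R$ is the input.

Let $h(y)=\max_{x\in\mathcal A}\Re[x^*y]$. Let $\Pi(y)$ be a maximizer, that is, an admissible phase nearest to that of $y$; on vectors, $\Pi$ acts entrywise. The function $h$ is convex, positively homogeneous and 1-Lipschitz. Cauchy's formula gives $\int_0^{2\pi}h(e^{j\psi})\,d\psi=P$. Hence a circular Gaussian $Z$ with $E|Z|^2=1$ satisfies

$$E[h(Z)]=\sqrt{\rho_0},\qquad \rho_0:=\frac{P^2}{16\pi}.\tag{2}$$

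We turn a random vector $\boldsymbol\xi$ into the code $\boldsymbol z=\Pi(\boldsymbol R\boldsymbol\xi)$. This is one step of the power-type iteration of [14]. Since $\sum_kh((\boldsymbol R\boldsymbol\xi)(k))=\Re[\boldsymbol z^\dagger\boldsymbol R\boldsymbol\xi]$, the Cauchy–Schwarz inequality yields

$$\sum_kE\big[h((\boldsymbol R\boldsymbol\xi)(k))\big]\le\sqrt{E[\boldsymbol z^\dagger\boldsymbol R\boldsymbol z]\;E[\boldsymbol\xi^\dagger\boldsymbol R\boldsymbol\xi]}.\tag{3}$$

This is a dual form of the Gaussian projection argument of Rietz, used in [15] and [1].

## III. THE APPROXIMATION THRESHOLD

For $\theta=(\theta_0,\theta_1,\theta_2)$ and $\omega=(\omega_0,\omega_1,\omega_2)$ in $\mathbb C^3$, define

$$G(\theta,\omega)=E\,h(\theta_0\omega_0+\theta_1\zeta_1+\theta_2\zeta_2),\qquad \zeta_l=\omega_1g_l+\omega_2g_l',$$

$$H(\theta)=\sup_{\eta}E\,h(\theta_0+\theta_1\eta_1+\theta_2\eta_2).$$

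The variables $g_l,g_l'$ are independent real standard Gaussians. The supremum is over finitely supported real random vectors $(\eta_1,\eta_2)$ with zero mean and identity covariance. Note that $H(\theta)\le\|\theta\|$.

Put $\Lambda_\beta=\operatorname{diag}(\cos\beta,\sin\beta,\sin\beta)$. For a finite list $\Theta=(\theta^k)_k$ of vectors in $\mathbb C^3$, set

$$G(\Theta)=\max_{\|\omega\|=1}\sum_kG(\theta^k,\omega),\qquad H(\Theta)=\max_{0\le\beta\le\pi/2}\sum_kH(\Lambda_\beta\theta^k).$$

We have $G(\Theta)\ge0$, because $h(y)+h(-y)\ge0$. The *threshold* of $\mathcal A$ is

$$\rho=\inf_{\Theta:\ H(\Theta)>0}\left(\frac{G(\Theta)}{H(\Theta)}\right)^2.\tag{4}$$

Each list gives an upper bound on $\rho$. Lower bounds come from the following criterion.

**Proposition 3.1:** Let $\kappa>0$, and let $\omega$ be a random vector, independent of the $g_l,g_l'$, with $E|\omega_0|^2\le1$ and $|\omega_1|^2+|\omega_2|^2=1$. If $E_\omega G(\theta,\omega)\ge\kappa H(\theta)$ for all $\theta$, then $\rho\ge\kappa^2$.

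*Proof.* We have $G(\Lambda_\beta\theta,\omega)=G(\theta,\Lambda_\beta\omega)$ and $E\|\Lambda_\beta\omega\|^2\le1$. By homogeneity,

$$\kappa\sum_kH(\Lambda_\beta\theta^k)\le E_\omega\sum_kG(\theta^k,\Lambda_\beta\omega)\le G(\Theta)\,E\|\Lambda_\beta\omega\|\le G(\Theta).\qquad\square$$

For example, take $\omega=(Z,1/\sqrt2,j/\sqrt2)$ with $Z$ as in (2). Then

$$E_\omega G(\theta,\omega)=\sqrt{\rho_0}\,\|\theta\|,\qquad\text{and hence}\qquad\rho\ge\rho_0.\tag{5}$$

Formula (4) is effective. By homogeneity, $\rho^{-1/2}$ is the supremum of $\sum_kw_kH(\Lambda_\beta\theta^k)$ over $\beta$, unit vectors $\theta^k$ and weights $w_k\ge0$, subject to $\sum_kw_kG(\theta^k,\omega)\le1$ for all unit $\omega$. By (5), any weights satisfy $\sum_kw_k\le\sqrt{2/\rho_0}\,G(\Theta)$, where $\Theta=(w_k\theta^k)_k$. All the functions involved are 1-Lipschitz in each of $\theta,\omega,\beta$. Restricting these variables to $\tau$-nets therefore changes the value by $O(\tau)$, for fixed $\mathcal A$. For each $\beta$, what remains is a linear program with $O(\tau^{-5})$ variables and constraints.

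## IV. PHASE CODING ALGORITHM WITH NONCIRCULAR RANDOMIZATION

Regard a random vector $\boldsymbol x\in\mathbb C^N$ as a vector in $\mathbb R^{2N}$. We relax (1) to an optimization over its first and second moments:

$$\text{(ESDP)}\qquad\max\ E[\boldsymbol x^\dagger\boldsymbol R\boldsymbol x]\quad\text{s.t. each }\boldsymbol x(k)\text{ has the first and second moments of some distribution on }\mathcal A.$$

Every code is feasible, so $v(\mathrm{ESDP})\ge\mathrm{OPT}$, where $v(\cdot)$ denotes the optimal value.

This is an SDP whose main variable is the moment matrix of order $2N+1$. For finite $\mathcal A$, the constraints are linear in the unknown probabilities. For an arc, we use the following classical fact [16, Ch. 1]. A real trigonometric polynomial of degree at most two is nonnegative on $[-a,a]$ if and only if it equals $p_0+(\cos\psi-\cos a)p_1$, where $p_0,p_1$ are nonnegative on the whole circle and have degrees at most two and one. Write $\mu_l=E[\boldsymbol x(k)^l]$. By duality, the constraint on $\boldsymbol x(k)$ says that $E|\boldsymbol x(k)|^2=1$, that the Hermitian Toeplitz matrix with first row $(1,\mu_1,\mu_2)$ is positive semidefinite, and that

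$$\left|\tfrac12(1+\mu_2)-\mu_1\cos a\right|\le\Re[\mu_1]-\cos a .$$

Fix $\tau\in(0,1)$. Let $\Omega$ be a $\sqrt\tau$-net of the unit sphere of $\mathbb C^3$, consisting of $O(\tau^{-5/2})$ unit vectors.

**Algorithm I**

1) Solve (ESDP). Find $\boldsymbol m\in\mathbb C^N$ and $\boldsymbol V\in\mathbb C^{N\times2N}$ such that $\boldsymbol m+\boldsymbol V\boldsymbol g$ has the optimal moments when $\boldsymbol g\in\mathbb R^{2N}$ is standard Gaussian.

2) Put $v_0=\boldsymbol m^\dagger\boldsymbol R\boldsymbol m$ and $v_1=\operatorname{tr}(\boldsymbol V^\dagger\boldsymbol R\boldsymbol V)$. Set $\hat{\boldsymbol m}=\boldsymbol m/\sqrt{v_0}$ and $\hat{\boldsymbol V}=\boldsymbol V/\sqrt{v_1}$, taking the quotient to be zero if its denominator vanishes.

3) Draw independent real standard Gaussian vectors $\boldsymbol g,\boldsymbol g'$. For each $\omega\in\Omega$, form

$$\boldsymbol\xi_\omega=\omega_0\hat{\boldsymbol m}+\hat{\boldsymbol V}(\omega_1\boldsymbol g+\omega_2\boldsymbol g'),\qquad\boldsymbol z_\omega=\Pi(\boldsymbol R\boldsymbol\xi_\omega).$$

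4) Output the $\boldsymbol z_\omega$ with the largest objective value.

Each candidate costs $O(N^2)$ operations, and the value of $\rho$ is not needed. As in [1], we treat the SDP as solved exactly. The proof below uses only feasibility, so an approximate solution costs only its own relative error.

### A. Approximation Bound

**Theorem 4.1:** For every alphabet $\mathcal A$ of Section II and every $\boldsymbol R\succeq0$, the output $\boldsymbol z$ of Algorithm I is feasible and satisfies

$$E[\boldsymbol z^\dagger\boldsymbol R\boldsymbol z]\ge(1-\tau)\,\rho\;v(\mathrm{ESDP})\ge(1-\tau)\,\rho\;\mathrm{OPT}.$$

*Proof.* Write $v=v(\mathrm{ESDP})=v_0+v_1$, and assume $v>0$. Let $\cos\beta=\sqrt{v_0/v}$.

We first associate a list with the solution. Choose orthonormal vectors $\boldsymbol u_1,\boldsymbol u_2\in\mathbb R^{2N}$, depending on $k$, whose span contains the real and imaginary parts of row $k$ of $\boldsymbol R\hat{\boldsymbol V}$. That row then has the form $\theta_1^k\boldsymbol u_1^T+\theta_2^k\boldsymbol u_2^T$. Put $\theta_0^k=(\boldsymbol R\hat{\boldsymbol m})(k)$ and $\Theta=(\theta^k)_{k\le N}$. By construction,

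$$F(\omega):=\sum_kE\big[h((\boldsymbol R\boldsymbol\xi_\omega)(k))\big]=\sum_kG(\theta^k,\omega),\qquad E[\boldsymbol\xi_\omega^\dagger\boldsymbol R\boldsymbol\xi_\omega]\le\|\omega\|^2.\tag{6}$$

Next we show that $H(\Theta)\ge\sqrt v$. Fix $k$, and view row $k$ of $\boldsymbol V$ as a real linear map $V_k:\mathbb R^{2N}\to\mathbb R^2$. By feasibility and Carathéodory's theorem, some finitely supported random variable $x\in\mathcal A$ has mean $\boldsymbol m(k)$ and real covariance $V_kV_k^T$. Let $\boldsymbol e$ be a vector of independent random signs, independent of $x$, and put

$$\boldsymbol\eta=V_k^+(x-\boldsymbol m(k))+(\boldsymbol I-V_k^+V_k)\boldsymbol e,$$

where $V_k^+$ is the pseudoinverse. Then $\boldsymbol\eta$ has zero mean and identity covariance, and $x=\boldsymbol m(k)+V_k\boldsymbol\eta$. With $\eta_l=\boldsymbol u_l^T\boldsymbol\eta$, define

$$y=(\boldsymbol R\boldsymbol m+\boldsymbol R\boldsymbol V\boldsymbol\eta)(k)=\sqrt v\,\big(\theta_0^k\cos\beta+(\theta_1^k\eta_1+\theta_2^k\eta_2)\sin\beta\big).$$

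Since $x\in\mathcal A$,

$$\Re\big[\boldsymbol R(\boldsymbol m\boldsymbol m^\dagger+\boldsymbol V\boldsymbol V^\dagger)\big]_{kk}=E\,\Re[x^*y]\le E\,h(y)\le\sqrt v\,H(\Lambda_\beta\theta^k).$$

Summing over $k$ gives $v\le\sqrt v\,H(\Theta)$. By (4), $G(\Theta)\ge\sqrt{\rho v}$.

Finally, $F$ is convex and positively homogeneous, so it is the support function of a compact convex set. A point $d$ of this set farthest from the origin has $\|d\|=G(\Theta)$. Choose $\omega\in\Omega$ within $\sqrt\tau$ of $d/\|d\|$. Then

$$F(\omega)\ge\Re[\omega^\dagger d]\ge(1-\tau/2)\sqrt{\rho v}.$$

By (3) and (6), $E[\boldsymbol z_\omega^\dagger\boldsymbol R\boldsymbol z_\omega]\ge(1-\tau)\rho v$. The output is at least as good as $\boldsymbol z_\omega$. $\square$

### B. Optimality of the Bound

**Theorem 4.2:** Fix an alphabet $\mathcal A$ of Section II and a number $\rho'>\rho$. There are constants $0<C_0<C_1$, with $C_0/C_1<\rho'$, such that it is NP-hard to distinguish $\mathrm{OPT}\ge C_1$ from $\mathrm{OPT}\le C_0$. This holds for rational $\boldsymbol R\succ0$, hence already for a target with zero Doppler. Consequently, no polynomial-time algorithm has approximation bound $\rho'$ unless P = NP, or NP = RP in the randomized case.

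The proof uses two auxiliary results. The first is implicit in [5], [6].

**Proposition 4.3:** For every $\sigma\in(0,1)$ there is an $n$ for which the following problem is NP-hard. The input is a finite set $\mathcal V$ and a subspace $\mathcal L$ of $(\mathbb C^n)^{\mathcal V}$, given by integer linear equations. One must distinguish two cases.

- YES: $\mathcal L$ contains a family $(\boldsymbol b_v)$ in which every $\boldsymbol b_v$ is a standard basis vector.
- NO: whenever $(\boldsymbol b_v)\in\mathcal L$ and $\operatorname{avg}_v\|\boldsymbol b_v\|^2\le1$, at most a fraction $\sigma$ of the $v$ have $\|\boldsymbol b_v\|_\infty>\sigma$.

*Proof.* See Appendix A. $\square$

For the second result, fix a list $\Theta$ and variables $W_k=\theta_1^k\eta_1^k+\theta_2^k\eta_2^k$, with each $\eta^k$ admissible in the definition of $H$. Let $W_{k1},W_{k2},\dots$ be independent copies of $W_k$. For $\lambda\in\mathbb C$ and $\boldsymbol b\in\mathbb C^n$, put

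$$\Phi(\lambda,\boldsymbol b)=\sum_kE\,h\Big(\lambda\theta_0^k+\sum_{i=1}^n\boldsymbol b(i)W_{ki}\Big).$$

This function is positively homogeneous. It is at most $C\|(\lambda,\boldsymbol b)\|$, where $C=\sum_k\|\theta^k\|$.

**Proposition 4.4:** For every $\tau>0$ there is a $\sigma>0$, independent of $n$, such that $\Phi(\lambda,\boldsymbol b)\le G(\Theta)+\tau$ whenever $\|(\lambda,\boldsymbol b)\|=1$ and $\|\boldsymbol b\|_\infty\le\sqrt\sigma$.

*Proof.* Otherwise there is a sequence of counterexamples with $\|\boldsymbol b\|_\infty\to0$. Along a subsequence, $\lambda\to\omega_0$, $\sum_i|\boldsymbol b(i)|^2\to r$ and $\sum_i\boldsymbol b(i)^2\to qe^{2j\chi}$, with $0\le q\le r$. Put

$$\omega_1=e^{j\chi}\sqrt{(r+q)/2},\qquad\omega_2=je^{j\chi}\sqrt{(r-q)/2}.$$

Then $\|\omega\|=1$. The variance and the pseudo-variance of $\sum_i\boldsymbol b(i)W_{ki}$ converge to those of $\theta_1^k\zeta_1+\theta_2^k\zeta_2$, and the summands tend to zero uniformly. The Lindeberg theorem therefore gives convergence in law. Second moments are bounded and $|h(y)|\le|y|$, so $\Phi\to\sum_kG(\theta^k,\omega)\le G(\Theta)$. This is a contradiction. $\square$

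*Proof of Theorem 4.2.* Choose $\Theta$ with $H(\Theta)>0$ and $(G(\Theta)/H(\Theta))^2<\rho'$, and let $\tau>0$ be small. Choose $\beta$ and the $\eta^k$ so that

$$\sum_kE\,h(\theta_0^k\cos\beta+W_k\sin\beta)\ge H(\Theta)-\tau.\tag{7}$$

Take $\sigma$ as in Proposition 4.4, small enough that $2C\sqrt\sigma\le\tau$. Consider an instance of Proposition 4.3.

Give $\mathcal U=\mathbb C\oplus\mathcal L$ the norm $(|\lambda|^2+\operatorname{avg}_v\|\boldsymbol b_v\|^2)^{1/2}$. The entries of the code are indexed by triples $(v,k,\boldsymbol w)$, where $\boldsymbol w$ ranges over the support of $(W_{k1},\dots,W_{kn})$. Thus $N=O(|\mathcal V|)$. Let $p_k(\boldsymbol w)$ be the probability of $\boldsymbol w$, and define $T:\mathcal U\to\mathbb C^N$ by

$$(Tu)(v,k,\boldsymbol w)=\frac{p_k(\boldsymbol w)}{|\mathcal V|}\Big(\lambda\theta_0^k+\sum_i\boldsymbol b_v(i)\boldsymbol w(i)\Big),\qquad u=(\lambda,(\boldsymbol b_v)).$$

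Let $\boldsymbol R=TT^\dagger$, with the adjoint taken in this norm. Exchanging the two maximizations gives

$$\sqrt{\mathrm{OPT}}=\max_{\|u\|\le1}\ \max_{\boldsymbol c\in\mathcal A^N}\Re[\boldsymbol c^\dagger Tu]=\max_{\|u\|\le1}\operatorname{avg}_v\Phi(\lambda,\boldsymbol b_v).$$

In the YES case, take $\lambda=\cos\beta$ and multiply the family of basis vectors by $\sin\beta$. By (7), $\sqrt{\mathrm{OPT}}\ge H(\Theta)-\tau$.

In the NO case, let $\|u\|\le1$ and $r_v=\|(\lambda,\boldsymbol b_v)\|$, so that $\operatorname{avg}_vr_v^2\le1$. We split the vertices into three groups.

- Those with $\|\boldsymbol b_v\|_\infty>\sigma$ form a fraction at most $\sigma$. By Cauchy–Schwarz, they contribute at most $C\sqrt\sigma$.
- Those with $r_v<\sqrt\sigma$ contribute at most $C\sqrt\sigma$.
- For all others, Proposition 4.4 gives $\Phi(\lambda,\boldsymbol b_v)\le(G(\Theta)+\tau)r_v$.

Hence $\sqrt{\mathrm{OPT}}\le G(\Theta)+2\tau$.

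The numbers $p_k(\boldsymbol w)\theta_0^k$ and $p_k(\boldsymbol w)\boldsymbol w(i)$ are finitely many constants, independent of the instance. We replace them by rational approximations that change $\sqrt{\mathrm{OPT}}$ by at most $\tau$. Then $\boldsymbol R$ is rational and computable in polynomial time. For rational $\tau$, adding $(\tau/N)\boldsymbol I$ makes it positive definite and increases every objective value by $\tau$. It is now of the form $\boldsymbol M^{-1}$, which corresponds to zero Doppler. As $\tau\to0$, the ratio of the two bounds on OPT tends to $(G(\Theta)/H(\Theta))^2<\rho'$.

Finally, an algorithm with bound $\rho'$ exceeds $C_0$ with probability at least $\rho'-C_0/C_1$ in the YES case, and never in the NO case. $\square$

## V. EVALUATION OF THE THRESHOLD

Define

$$\rho_1=\frac{P^2}{8\pi S^2},\qquad S=\begin{cases}\displaystyle\max_{0<u<1}\sqrt{1-u^2}\,\big(\sin a+u(1-\cos a)\big),&a<2\pi/3,\\ \sqrt2,&a\ge2\pi/3.\end{cases}$$

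The maximum is attained at $u=\big(\sqrt{1+8\tan^2(a/2)}-1\big)/\big(4\tan(a/2)\big)$.

**Theorem 5.1:**

(a) For every alphabet of Section II, $\ \max\{\rho_0,\ \frac2\pi\cos^2\frac a2\}\le\rho\le\rho_1$.

(b) If $a\ge2\pi/3$, then $\rho=P^2/(16\pi)$.

(c) As $a\to0$, uniformly over the alphabets, $\ \frac2\pi\big(1-\frac{a^2}4\big)\le\rho\le\frac2\pi\big(1-\frac{a^2}{12}+O(a^4)\big)$.

(d) For the continuous alphabet, $\rho>\rho_0$ whenever $a<2\pi/3$. Moreover, there is an $a_0<2\pi/3$ such that $\rho=\rho_1$ for all $a\ge a_0$.

*Proof.* We begin with the lower bound in (a). We have $\rho\ge\rho_0$ by (5). If $a>\pi/2$, then $P\ge2\sin a+4\sin(a/2)\ge4$, so $\rho_0\ge1/\pi\ge\frac2\pi\cos^2\frac a2$.

Suppose $a\le\pi/2$. For $|\psi|\le a$, put $X=(\cos\psi-\cos a)/(1-\cos a)\in[0,1]$. Then

$$\frac{\sin^2\psi}{\sin^2a}=(1-X)\Big(1+X\tan^2\frac a2\Big)\le1-X^2 .$$

So $\mathcal A$ lies in the ellipse with center $\cos a$ and semi-axes $1-\cos a$ and $\sin a$. Write $Q_1=\sum_{l=0}^2(\Re\theta_l)^2$ and $Q_2=\sum_{l=0}^2(\Im\theta_l)^2$. Bounding $h$ by the support function of this ellipse and applying Jensen's inequality, we get

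$$H(\theta)\le\Re[\theta_0]\cos a+\sqrt{(1-\cos a)^2Q_1+Q_2\sin^2a}.\tag{8}$$

Let $g_0,g_0'$ be further independent standard Gaussians, and take

$$\omega_1=\cos\tfrac a2,\qquad\omega_2=j\sin\tfrac a2,\qquad\omega_0=\omega_1|g_0|+\omega_2g_0'.$$

The variable $Y=\theta_0\omega_0+\theta_1\zeta_1+\theta_2\zeta_2$ has mean $\sqrt{2/\pi}\,\theta_0\cos\frac a2$. Multiplying $Y$ by the sign of $g_0$ produces a centered Gaussian, whose imaginary part has variance $Q_1\sin^2\frac a2+Q_2\cos^2\frac a2$. Since $e^{\pm ja}\in\mathcal A$, we have $h(Y)\ge\Re[Y]\cos a+|\Im Y|\sin a$. Using $\sin a\tan\frac a2=1-\cos a$, we see that $E\,h(Y)$ is at least $\sqrt{2/\pi}\cos\frac a2$ times the right side of (8). Proposition 3.1 completes the lower bound.

For the upper bound, let $\Theta$ consist of the single vector $\theta^\circ=(0,1,j)/\sqrt2$. The variable $(\zeta_1+j\zeta_2)/\sqrt2$ is circular, with variance $|\omega_1|^2+|\omega_2|^2$. Hence $G(\Theta)=\sqrt{\rho_0}$.

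Let $x\in\mathcal A$ have a finitely supported law that is invariant under conjugation. Suppose its real and imaginary parts have standard deviations $\sigma_1,\sigma_2>0$. These parts are uncorrelated, so we may standardize them to obtain $\eta_1,\eta_2$. Then

$$H(\Theta)\ge H(\theta^\circ)\ge E\,\Re[x^*(\eta_1+j\eta_2)]/\sqrt2=(\sigma_1+\sigma_2)/\sqrt2.\tag{9}$$

It remains to achieve $\sigma_1+\sigma_2=S$. If $a<2\pi/3$, put mass $u^2$ at $1$ and split the rest equally between $e^{\pm ja}$.

If $a\ge2\pi/3$, it suffices to find a law for $\Re x$ with zero mean and second moment $1/2$. The zero-mean law on $\{1,\cos a\}$ has second moment $-\cos a\ge1/2$, with equality when $M=3$. In the other cases there is also a zero-mean law with second moment at most $1/2$:

- If $j\in\mathcal A$, take the point mass at zero.
- Otherwise, use the adjacent phases $\pi/2-\phi_1$ and $\pi/2+\phi_2$. The second moment is $\sin\phi_1\sin\phi_2\le\sin^2(\pi/M)\le1/2$.

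A mixture of the two laws has the required moments. This proves (a). Part (b) follows, because $\rho_0=\rho_1$ when $a\ge2\pi/3$.

For (c), the choice $u=\tan(a/2)$ gives $S^2\ge(1+a^2/4+O(a^4))\sin^2a$. Also $P^2\le4(a+\sin a)^2=16(1+a^2/6+O(a^4))\sin^2a$. Now apply (a).

Part (d) is proved in Appendix B. $\square$

### A. The Relaxation That Ignores the Similarity Constraint

The bounds of [1] are relative to

$$v(\mathrm{SDP})=\max\{\operatorname{tr}(\boldsymbol R\boldsymbol Z):\ \boldsymbol Z\succeq0,\ \boldsymbol Z_{kk}=1\}.$$

The next result gives the best constant in a bound of that form.

**Proposition 5.2:** Let $\hat{\boldsymbol Z}$ solve (SDP), draw $\boldsymbol\xi$ from $\mathcal N_{\mathbb C}(0,\hat{\boldsymbol Z})$, and put $\boldsymbol z=\Pi(\boldsymbol R\boldsymbol\xi)$. Then $E[\boldsymbol z^\dagger\boldsymbol R\boldsymbol z]\ge\rho_0\,v(\mathrm{SDP})$. Moreover, $\inf_{\boldsymbol R}\mathrm{OPT}/v(\mathrm{SDP})=\rho_0$, where the infimum is over nonzero $\boldsymbol R\succeq0$ of all sizes.

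*Proof.* Since $\hat{\boldsymbol Z}_{kk}=1$, we have $(\boldsymbol R\hat{\boldsymbol Z}\boldsymbol R)_{kk}\ge|(\boldsymbol R\hat{\boldsymbol Z})_{kk}|^2$. By (2), the left side of (3) is therefore at least $\sqrt{\rho_0}\,v(\mathrm{SDP})$. Also $E[\boldsymbol\xi^\dagger\boldsymbol R\boldsymbol\xi]=v(\mathrm{SDP})$, which proves the first claim.

For the second we adapt Grothendieck's classical example. Draw $\boldsymbol x_1,\dots,\boldsymbol x_N$ independently and uniformly from the unit sphere of $\mathbb C^n$, and let $\boldsymbol R_{kl}=\boldsymbol x_k^\dagger\boldsymbol x_l/N^2$. The feasible point $\boldsymbol Z=N^2\boldsymbol R$ gives $v(\mathrm{SDP})\ge1/n$. By the uniform law of large numbers, as $N\to\infty$,

$$\sqrt{\mathrm{OPT}}=\max_{\|\boldsymbol u\|\le1}\frac1N\sum_kh(\boldsymbol x_k^\dagger\boldsymbol u)\longrightarrow\frac P{2\pi}E|\boldsymbol x_1(1)|.$$

Finally, $\sqrt n\,E|\boldsymbol x_1(1)|\to\sqrt\pi/2$ as $n\to\infty$. $\square$

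In particular, $\rho_0$ is at least as large as both bounds of [1]. For the continuous alphabet with $0<a<\pi$, it is strictly larger, because

$$2\sqrt{\pi R_c}=\sin a+a\,\frac{\sin a}{\pi-a}<\sin a+a=2\sqrt{\pi\rho_0}.$$

## VI. PERFORMANCE ANALYSIS

The table evaluates the formulas above for the continuous alphabet. The intervals come from Theorem 5.1(a) and are rounded outward. No simulations are involved, and we have not solved the linear programs of Section III.

| $\epsilon$ | Bound $R_c$ of [1] | Best bound $\rho_0$ relative to $v(\mathrm{SDP})$ | Optimal bound $\rho$ |
|---|---|---|---|
| 0.2 | 0.0036 | 0.0127 | [0.630, 0.635] |
| 0.5 | 0.0265 | 0.0779 | [0.596, 0.626] |
| 1 | 0.1343 | 0.2913 | [0.477, 0.611] |
| 1.5 | 0.3700 | 0.5751 | [0.575, 0.634] |
| $\sqrt3$ | 0.5371 | 0.6974 | 0.6974 |
| 1.9 | 0.6853 | 0.7646 | 0.7646 |
| 2 | 0.7854 | 0.7854 | 0.7854 |

At $\epsilon=0.5$, the guaranteed fraction of the optimal signal-to-noise ratio improves by more than 13 dB. The threshold is not monotone: it tends to $2/\pi\approx0.637$ as $\epsilon\to0$, is below $0.611$ at $\epsilon=1$, and reaches $\pi/4$ at $\epsilon=2$.

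Finite alphabets show similar gains. For $M=16$ with three admissible phases, the bound $0.0326$ of [1] is replaced by $\rho\ge0.612$. With thirteen admissible phases, $0.6856$ is replaced by the exact threshold $\rho\approx0.7394$.

## VII. CONCLUSIONS

For every fixed similarity level and alphabet, Algorithm I comes arbitrarily close to the best constant approximation bound achievable in polynomial time, unless NP = RP. For continuous phases, the relaxation that ignores the similarity constraint suffices precisely when $\epsilon\ge\sqrt3$. Below that value, a strictly better bound is obtained by combining a moment relaxation with a biased, noncircular randomization.

Two questions remain open. We have no explicit value for $a_0$. We also have no closed form for $\rho$ when $a<a_0$, or when the alphabet is finite and $a<2\pi/3$. In those ranges, $\rho$ is determined by (4) and enclosed by Theorem 5.1.

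## VIII. APPENDIX A: PROOF OF PROPOSITION 4.3

*Proof.* We follow the decoding argument of [5, Sec. 3]. A Smooth Label Cover instance consists of a regular graph with vertex set $\mathcal V$ and a map $\pi_{ev}:\{1,\dots,n\}\to\{1,\dots,n'\}$ for each edge $e$ and each endpoint $v$. A labeling satisfies $e=(v,w)$ if the labels of $v$ and $w$ have the same image.

We use the following result [6], [5, Theorem 2.1]. For all $\alpha,\gamma>0$ there are $n,n',d$, with $d$ depending only on $\alpha$, such that it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a fraction $\alpha$ of the edges. The instances have three further properties.

1. For each $v$ and $i\ne i'$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.
2. Every fiber of every $\pi_{ev}$ has at most $d$ elements.
3. Every set containing a fraction $\delta$ of the vertices spans at least a fraction $\delta^2/2$ of the edges.

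Take $\alpha=\frac{\sigma^2}{16}\big(\frac{\sigma^3}{32}\big)^2$ and then $\gamma=\alpha/d^4$. Define $\mathcal L$ by the equations

$$\sum_{i\in\pi_{ev}^{-1}(l)}\boldsymbol b_v(i)=\sum_{i\in\pi_{ew}^{-1}(l)}\boldsymbol b_w(i)\qquad\text{for all }e=(v,w)\text{ and all }l.$$

A labeling that satisfies every edge gives the YES case.

Suppose the NO conclusion fails for some $(\boldsymbol b_v)$. By Markov's inequality, at least a fraction $\sigma/2$ of the vertices have both $\|\boldsymbol b_v\|_\infty>\sigma$ and $\|\boldsymbol b_v\|^2\le2/\sigma$. These vertices span at least a fraction $\sigma^2/8$ of the edges. For each of them, put

$$I_v=\{i:|\boldsymbol b_v(i)|\ge\sigma/4\},\qquad I_v'=\{i:|\boldsymbol b_v(i)|\ge\sigma/(4d)\}.$$

Then $|I_v|\le32/\sigma^3$ and $|I_v'|\le32d^2/\sigma^3$. Discard each spanned edge for which $\pi_{ev}$ fails to be injective on $I_v'$ at one of its endpoints $v$. By property 1 and regularity, this removes at most a fraction $\gamma(32d^2/\sigma^3)^2=\sigma^2/16$ of all edges.

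Let $(v,w)$ be a remaining edge, and choose $i$ with $|\boldsymbol b_v(i)|>\sigma$. The sum over the fiber containing $i$ has modulus at least $3\sigma/4$. The corresponding fiber at $w$ contains at most one element of $I_w'$, and its other elements contribute at most $\sigma/4$. It therefore contains an element of $I_w$.

Choose each label independently and uniformly from $I_v$. Every remaining edge is satisfied with probability at least $(\sigma^3/32)^2$. Some labeling thus satisfies at least a fraction $\alpha$ of the edges. $\square$

## IX. APPENDIX B: PROOF OF THEOREM 5.1(d)

*Proof.* We verify the hypothesis of Proposition 3.1. By homogeneity we may take $\|\theta\|=1$. Put

$$\mu=\theta_0,\qquad q=\theta_0^2+\theta_1^2+\theta_2^2,\qquad r^2=|\mu|^2+|q|^2 .$$

Every variable $Y=\theta_0+\theta_1\eta_1+\theta_2\eta_2$ in the definition of $H$ has $EY=\mu$, $E|Y|^2=1$ and $EY^2=q$. All estimates below are uniform in $|\mu|,|q|\le1$.

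*Step 1: a family of randomizations.* For small complex $x$ and $e$, let $\Psi(x,e)=E\,h(Y')$, where $Y'$ is Gaussian with $EY'=x$, $E|Y'|^2=1$ and $EY'^2=e$. For small real $b$ and $t$, take $\omega_1=\sqrt{(1+t)/2}$ and $\omega_2=j\sqrt{(1-t)/2}$. Let $\omega_0$ be Gaussian with $E\omega_0=b$, $E|\omega_0|^2=1$ and $E\omega_0^2=t$. Then

$$E_\omega G(\theta,\omega)=\Psi(b\mu,tq).$$

The function $\Psi$ is smooth near the origin. Its derivatives are bounded uniformly in $a$, because $|h(y)|\le|y|$.

To expand it, let $\varphi(y)=E\,h(y+Z)$ with $Z$ as in (2). Using Wirtinger derivatives, put $L_1=x\partial+x^*\bar\partial$ and $L_2=(e\partial^2+e^*\bar\partial^2)/2$. Comparing characteristic functions shows that the Taylor series of $\Psi$ is $\exp(L_1-L_1^2/2+L_2)\varphi(0)$. Its terms of order at most two are $(1+L_1+L_2+L_1L_2+L_2^2/2)\varphi(0)$.

Let $h_n=\frac1\pi\int_{-\pi}^\pi h(e^{j\psi})\cos n\psi\,d\psi$. Gaussian integration by parts gives

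$$\partial^n\varphi(0)=E[Z^{*n}h(Z)]=\tfrac12h_nE|Z|^{n+1},\qquad\partial^2\bar\partial\varphi(0)=E[(|Z|^2-2)Z^*h(Z)]=0 .$$

Consequently,

$$\Psi(x,e)=\sqrt{\rho_0}+h_1\Re x+\tfrac{3\sqrt\pi}8h_2\Re e+h_3\Re[xe]+O(|e|^2+|x|^3).\tag{10}$$

For the arc, $h(e^{j\psi})$ equals $1$ if $|\psi|\le a$, and $\cos(|\psi|-a)$ if $a<|\psi|\le\pi$. Hence, for $0<a<\pi$,

$$h_1=\frac{\sin a+(\pi-a)\cos a}\pi>0,\qquad h_2=-\frac{2\sin a\,(1+\cos a)}{3\pi}<0,\qquad h_3=\frac{\sin^3a}{3\pi}>0 .$$

*Step 2: a family of ellipses.* For small $s$ and real $\psi$, the set

$$\mathcal E_{s,\psi}=\big\{x:\ |x|^2-1\le s(\Re x-\cos a)(1-\Re[e^{-j\psi}x])\big\}$$

is an ellipse, and it contains $\mathcal A$ if $s\ge0$. Its support function has the form $\Re[c^*y]+(\alpha|y|^2+\Re[\gamma^*y^2])^{1/2}$. The coefficients $(c,\alpha,\gamma)$ depend smoothly on $(a,s,\psi)$ and equal $(0,1,0)$ at $s=0$. For $s\ge0$, Jensen's inequality gives

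$$H(\theta)\le D(s,\psi):=\Re[c^*\mu]+(\alpha+\Re[\gamma^*q])^{1/2}.\tag{11}$$

We may write $D=1+sD_1$, with $D_1$ smooth in all its variables. At $y=e^{j\nu}$, the support function is

$$1+\tfrac s2(\cos\nu-\cos a)(1-\cos(\nu-\psi))+O(s^2).$$

The first-order term of $D$ is obtained by expanding this product and replacing $e^{j\nu}$ and $e^{2j\nu}$ by $\mu$ and $q$. Thus

$$2D_1(0,\psi)=\Re\mu+\Re[e^{-j\psi}\mu]\cos a-\tfrac12\Re[e^{-j\psi}q]-\cos a-\tfrac12\cos\psi.\tag{12}$$

*Step 3: strict inequality.* Fix $a<2\pi/3$, and take $\psi=0$. Since $h_1,h_2\ne0$, we can choose $b,t=O(s)$ so that the terms linear in $\mu$ and $q$ agree in $\Psi(b\mu,tq)$ and $\sqrt{\rho_0}\,D(s,0)$ to first order in $s$. By (10) and (12),

$$\Psi(b\mu,tq)=\sqrt{\rho_0}\Big(D(s,0)+\frac s2\big(\cos a+\tfrac12\big)\Big)+O(s^2).$$

Here $\cos a+\frac12>0$. For small $s>0$, the right side is therefore at least $\sqrt{\rho_0}\,(H(\theta)+\delta)$, with $\delta>0$ independent of $\theta$. Since $H(\theta)\le1$, Proposition 3.1 gives $\rho\ge(1+\delta)^2\rho_0$.

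*Step 4: the best ellipse at $\mu=q=0$.* Parametrize $a$ by

$$\cot\frac a2=\frac{1+s_0}{\sqrt{3+s_0}} .$$

Then $a$ is a smooth decreasing function of $s_0$, equal to $2\pi/3$ at $s_0=0$. Let $s_0>0$ be small. Using $1-\cos a=2(3+s_0)/(s_0^2+3s_0+4)$, we find that $\mathcal E_{s_0,0}$ has semi-axes $p$ and $p\sqrt{1+s_0}$, where

$$p=\frac{2+s_0(1-\cos a)}{2(1+s_0)}=(1-\cos a)\,\frac{2+s_0}{3+s_0}.$$

So the value of $D(s_0,0)$ at $\mu=q=0$ is $D_0=p\sqrt{1+s_0/2}$.

At $u=(3+s_0)^{-1/2}$, the function maximized in the definition of $S$ equals $p\sqrt{2+s_0}=\sqrt2D_0$. On the other hand, $\theta^\circ$ has $\mu=q=0$. By (9) and (11), $S/\sqrt2\le D(s,\psi)$ at that point, for all small $s\ge0$ and all $\psi$. It follows that $D_0=S/\sqrt2$, and that $(s_0,0)$ is a local minimizer of $D$ when $\mu=q=0$. Put $\kappa=\sqrt{\rho_0}/D_0=\sqrt{\rho_1}$.

*Step 5: adapting the ellipse to $\theta$.* Consider

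$$\Delta(\sigma,\psi)=\frac{D(s_0(1+\sigma),\psi)-D(s_0,0)}{s_0}=(1+\sigma)D_1(s_0(1+\sigma),\psi)-D_1(s_0,0).$$

This is smooth in $(\sigma,\psi,s_0,\mu,q)$, including at $s_0=0$. Let $\boldsymbol n$ be its gradient in $(\sigma,\psi)$ at the origin. By Step 4, $\boldsymbol n=0$ when $\mu=q=0$. By (12), at $s_0=0$ it equals $\frac14(\Re[\mu-q],-\Im[\mu+q])$, whose norm is $|q-\mu^*|/4$. Smoothness therefore gives

$$\|\boldsymbol n\|=|q-\mu^*|/4+O(s_0r).$$

The second derivatives of $\Delta$ are bounded. Taking $(\sigma,\psi)$ to be a small fixed multiple of $-\boldsymbol n$ thus makes $\Delta$ at most a fixed negative multiple of $\|\boldsymbol n\|^2$.

By concavity of the square root, we also have $D(s_0,0)\le D_0+c_1\Re\mu+c_2\Re q$, with real constants $c_1,c_2=O(s_0)$. Combining these facts with (11), there is an absolute constant $c_3>0$ such that

$$H(\theta)\le D_0+c_1\Re\mu+c_2\Re q-c_3s_0|q-\mu^*|^2+O(s_0^3r^2).\tag{13}$$

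*Step 6: correlating bias and noncircularity.* Define $b_0,t_0=O(s_0)$ by $h_1b_0=\kappa c_1$ and $\frac{3\sqrt\pi}8h_2t_0=\kappa c_2$. For a constant $K$, use the randomization of Step 1 with

$$(b,t)=(b_0,t_0)\pm(Ks_0,s_0),$$

each sign having probability $1/2$. Then $E[bt]=b_0t_0+Ks_0^2$. Also $2\Re[\mu q]=r^2-|q-\mu^*|^2$. By (10) and (13),

$$E_\omega G(\theta,\omega)-\kappa H(\theta)\ge\Big(\frac{h_3K}2-C-C_Ks_0\Big)s_0^2r^2+\Big(\kappa c_3-\frac{h_3Ks_0}2\Big)s_0|q-\mu^*|^2,$$

where $C$ is an absolute constant and $C_K$ depends only on $K$. Near $a=2\pi/3$, both $h_3$ and $\kappa$ are bounded away from zero. Choose $K$ large, and then $s_0$ small. Both coefficients are then positive, so Proposition 3.1 gives $\rho\ge\rho_1$ on a left neighborhood of $2\pi/3$. Together with parts (a) and (b), this proves (d). $\square$

## REFERENCES

[1] A. De Maio, S. De Nicola, Y. Huang, Z.-Q. Luo, and S. Zhang, "Design of Phase Codes for Radar Performance Optimization With a Similarity Constraint", *IEEE Transactions on Signal Processing*, Vol. 57, No. 2, 2009.

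[2] Yu. Nesterov, "Semidefinite Relaxation and Nonconvex Quadratic Optimization", *Optimization Methods and Software*, Vol. 9, pp. 141-160, 1998.

[3] S. Zhang and Y. Huang, "Complex Quadratic Optimization and Semidefinite Programming", *SIAM Journal on Optimization*, Vol. 16, No. 3, pp. 871-890, 2006.

[4] A. So, J. Zhang, and Y. Ye, "On Approximating Complex Quadratic Optimization Problems via Semidefinite Programming Relaxations", *Mathematical Programming*, Vol. 110, No. 1, pp. 93-110, 2007.

[5] J. Briët, O. Regev, and R. Saket, "Tight Hardness of the Non-commutative Grothendieck Problem", *Theory of Computing*, Vol. 13, 2017. Numbering follows arXiv:1412.4413.

[6] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from Some Optimal Geometric Inapproximability Results", *ACM Transactions on Algorithms*, Vol. 12, No. 1, 2016.

[7] C. Lu, Y.-F. Liu, and J. Zhou, "An Enhanced SDR Based Global Algorithm for Nonconvex Complex Quadratic Programs with Signal Processing Applications", arXiv:1902.04287, 2019.

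[8] Y. Xu, C. Lu, Z. Deng, and Y.-F. Liu, "New Semidefinite Relaxations for a Class of Complex Quadratic Programming Problems", arXiv:2305.09934, 2023.

[9] H. Do and A. Lozano, "Beamforming Gain with Nonideal Phase Shifters", arXiv:2601.09426, 2026.

[10] P. Raghavendra, "Optimal Algorithms and Inapproximability Results for Every CSP?", *ACM Symposium on Theory of Computing*, 2008.

[11] P. Raghavendra and D. Steurer, "Towards Computing the Grothendieck Constant", *ACM-SIAM Symposium on Discrete Algorithms*, 2009.

[12] S. Khot and A. Naor, "Sharp Kernel Clustering Algorithms and Their Associated Grothendieck Inequalities", arXiv:0906.4816, 2009.

[13] OpenAI, "The Unique Games Theorem", preprint, github.com/openai/math, September 2026.

[14] M. Soltanalian and P. Stoica, "Designing Unimodular Codes via Quadratic Optimization Is Not Always Hard", arXiv:1303.0152, 2013.

[15] N. Alon and A. Naor, "Approximating the Cut-Norm via Grothendieck's Inequality", *SIAM Journal on Computing*, Vol. 35, No. 4, pp. 787-803, 2006.

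[16] B. Dumitrescu, *Positive Trigonometric Polynomials and Signal Processing Applications*, Springer, 2007.
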